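# Sublinear Computation of Optimal Boundary Controls Based on Wavelets: Piecewise Hölder Coefficients, and Bounded Coefficients after Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear–quadratic Dirichlet boundary control problem for a coercive elliptic operator in $n\ge2$ dimensions, discretized by wavelets on a fictitious domain. Kunoth proved that nested iteration reaches the discretization error $O(2^{-sJ})$ of level $J$ in $O(N_J)$ operations, where $N_J\sim2^{nJ}$. We show that the control can be computed to the same accuracy at polynomially lower cost, provided that matrix entries and wavelet coefficients of the data are available at unit cost.

If the coefficients are piecewise Hölder continuous with exponent $t\in(0,\frac12]$, the cost is $O(N_J^{1-1/n})$ for $t>s/(n-1)$ and $O(N_J^{s/(s+t)+\varepsilon})$ otherwise. This needs no LBB condition and no smoothness of the solution beyond the rate $s$.

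If the coefficients are merely bounded and the discretization is stable, one preprocessing step of cost $O(N_J)$, which does not use the control boundary, reduces the cost for each subsequent boundary to $O(N_J^{1-1/n})$.

Finally, for a model configuration and rates $s<\frac12$ covered by the wavelet norm equivalences, we prove that no deterministic algorithm using linear information can lower any of these exponents.

**Key words:** Optimal control, Dirichlet boundary control, fictitious domain, saddle point problem, wavelets, nested iteration, weighted norms, incomplete factorization, lower bounds.

**AMS subject classification:** 65K10, 65N55, 65T60, 65Y20.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a Lipschitz domain and $\Gamma$ a part of its boundary. The problem behind this paper is to minimize

$$\mathcal J(y,u)=\tfrac\omega2\|Ty-y_\Box\|_Z^2+\tfrac12\|u\|_{H^{1/2}(\Gamma)}^2 \tag{1.1}$$

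over all *states* $y$ and *controls* $u$ with

$$-\nabla\cdot(\mathbf a\nabla y)+\mathbf b\cdot\nabla y+a_0y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma, \tag{1.2}$$

and natural conditions on the rest of the boundary. The weight $\omega>0$, the observation operator $T$ and the target $y_\Box$ are given.

The state depends on $n$ variables and the control on $n-1$. We ask whether one has to pay for the state in order to obtain the control.

### 1.1 The Fictitious Domain Formulation

We adopt the setting of Kunoth [K1]. The equation is extended to a cube $\Box=(0,1)^n\supseteq\Omega$, with bilinear form

$$a(v,w)=\int_\Box\big(\mathbf a\nabla v\cdot\nabla w+(\mathbf b\cdot\nabla v+a_0v)\,w\big)\,dx .$$

Throughout, the coefficients are real, measurable and bounded, $\mathbf a$ is uniformly positive definite, and $a$ is coercive on $H^1(\Box)$. Symmetry, which [K1] assumes for its inner Uzawa iteration, is not needed.

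With the trace operator $B$ on $\Gamma$ and a multiplier $p\in(H^{1/2}(\Gamma))'$, the constraint is

$$a(y,v)+\langle Bv,p\rangle=\langle f,v\rangle\quad\text{for all }v\in H^1(\Box),\qquad By=u. \tag{1.3}$$

Both kinds of observation in [K1] are admitted. For *volume observation*, $Z=H^1(\Box)$ and $T$ is the identity. For *boundary observation*, $Z=H^{1/2}(\Gamma_y)$ and $T$ is the trace on a surface $\Gamma_y$. As in [K1], the norms in (1.1) are realized by equivalent $\ell_2$–norms of wavelet coefficients, and "the control" means the minimizer of the resulting functional.

### 1.2 The Cost of Computing the Control

Suppose that the solution of the optimality system is approximated on level $j$ with error $O(2^{-sj})$. The main result of [K1], Theorem 4.6, says that this accuracy is reached on level $J$ in $O(N_J)$ operations, $N_J\sim2^{nJ}$. The control has only $O(N_J^{1-1/n})$ coefficients on that level.

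Under the assumptions on the bases and the unit cost model of Section 2, we prove the following for the same accuracy.

- Let $\mathbf a,\mathbf b$ be piecewise $C^t$, $0<t\le\frac12$. Then the control is computed in $O(N_J^{1-1/n})$ operations if $t>s/(n-1)$, and in $O(N_J^{s/(s+t)+\varepsilon})$ operations otherwise. No LBB condition is used (Theorem 3.4).
- Let the coefficients be bounded and the discretizations uniformly stable. After one set–up of cost $O(N_J)$, each new choice of $\Gamma$, $\Gamma_y$, $\omega$ and of a boundary target costs $O(N_J^{1-1/n})$, as long as the hypotheses hold with common constants (Theorem 4.3).
- In a model configuration, with $s<\frac12$ in the range of the norm equivalences, every deterministic algorithm needs at least of order $N_J^{\max\{1-1/n,\,s/(s+t)\}}$ linear functionals of the data. This includes $t=0$, so that the set–up cannot be avoided for bounded coefficients (Theorem 5.2).

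For the rates $s<\frac12$ considered in [K1], piecewise $C^{1/2}$ coefficients always give the cost $N_J^{1-1/n}$, which is $\sqrt{N_J}$ in the plane. The state and the adjoint state can be recovered afterwards in $O(N_J)$ operations, so that the bound of [K1] is contained in ours.

Several lines of earlier work bear on these results. The method of [K1] was developed into an inexact conjugate gradient scheme in [BK], again of linear cost. The adaptive schemes of [DK, K2] work at the rate of best $N$–term approximation of the *whole* solution. They profit from additional Besov smoothness, but under the rate assumption alone they may need of order $N_J$ terms, see Remark 3.5.

Boundary concentrated finite elements [KM] use a number of unknowns proportional to the number on the boundary. They were applied to planar control problems in [BPW, BHWW], and they rely on an operator and a source term which are smooth in the interior, at least piecewise. Closest to Section 3 is [PW]. There, duality and weighted regularity are used for the Laplacian on polygons, on graded meshes whose size exceeds that of the boundary mesh by a logarithm. Our index sets generalize that grading, and the gain by duality is a classical idea. What we add is a weighted isomorphism property of the coupled system for Hölder coefficients, which yields a solver for rough sources. The weights are of two–microlocal type [Ja], and the use of normal equations in wavelet coordinates follows [CDD]. The information complexity of solving smooth elliptic problems on a submanifold is studied in [He].

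For bounded coefficients, solution operators can be compressed by hierarchical matrices [BH], evaluated partially [HD], or factorized in operator–adapted bases [MP, O, SKO]. These methods approximate the whole operator, which is more than we need, and their bounds carry logarithms, such as $N\log^{2n}(N/\varepsilon)$ in [SKO]. Section 4 combines elimination from fine to coarse wavelet levels [GBD], sparse approximate inverses of the pivots [CGM], level dependent accuracy [DHS] and exponential weights [CT]. The logarithms disappear because all errors are confined to the diagonal blocks, where they meet the decay of the solution.

Section 2 fixes the assumptions and a nested iteration which is used twice. Section 3 treats piecewise Hölder coefficients and Section 4 bounded coefficients. Section 5 contains the lower bounds.

## 2 The General Framework

The symbol $\|\cdot\|$ denotes the $\ell_2$–norm or the induced operator norm. Constants hidden in $\lesssim$, $\sim$ and $O(\cdot)$ may depend on $n,s,t,\omega$, on the constants in the hypotheses and on fixed parameters of the algorithms. They never depend on the levels, on $f$ or on $y_\Box$.

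**Step 1 — Geometry and Wavelets:**
The sets $\Gamma,\Gamma_y\subset\overline\Box$ are compact Lipschitz hypersurfaces. We use the trace theorem in the form of [K1, Theorem 3.2]: the trace maps $H^{1+\sigma}(\Box)$ boundedly onto $H^{1/2+\sigma}$ for $|\sigma|<\frac12$.

Let $\Sigma$ be a finite union of such surfaces containing $\Gamma\cup\Gamma_y\cup\partial\Box$, and put $\rho(x):=\operatorname{dist}(x,\Sigma)$. The part of $\Sigma$ in a ball of radius $R$ is covered by $O((R/h)^{n-1})$ balls of radius $h\le R$.

We are given wavelets $\psi_\lambda$ on $\Box$, wavelets $\theta_\lambda$ on $\Gamma$, and a system of the latter kind on $\Gamma_y$. Each index $\lambda$ has a level $|\lambda|\ge0$ and a point $x_\lambda$, which lies in $\overline\Box$ or on the respective surface. A matrix has *range* $d$ if its entries vanish whenever the points of the row and of the column are more than $d$ apart. We assume the following.

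**(W1)** *Norm equivalences.* For some $\sigma_0\in(0,\frac12]$ and all $|\sigma|<\sigma_0$, the maps
$$\sum v_\lambda\psi_\lambda\mapsto(2^{\sigma|\lambda|}v_\lambda),\qquad g\mapsto(2^{\sigma|\lambda|}\langle g,\theta_\lambda\rangle)$$
are isomorphisms of $H^{1+\sigma}(\Box)$ and $H^{1/2+\sigma}(\Gamma)$, respectively, onto $\ell_2$. The same holds on $\Gamma_y$.

**(W2)** *Locality.* In each system, the function with index $\lambda$ is supported in the closed ball $S_\lambda$ of radius $c2^{-|\lambda|}$ about $x_\lambda$. A ball of radius $2^{-\ell}$ contains boundedly many points of level $\ell$. The functions of level at most $\ell$ span a space with a single–scale basis $\Phi_\ell$, which is local in the same sense. If $\Psi_\ell$ is the row of wavelets of level $\ell$, then $\Phi_0=\Psi_0$ and
$$(\Phi_{\ell-1},\Psi_\ell)=\Phi_\ell\mathbf M_\ell,$$
where $\mathbf M_\ell$ has range $c2^{-\ell}$. For large $\ell$, the dimension of this space is $\sim2^{n\ell}$ on $\Box$ and $\sim2^{(n-1)\ell}$ on the surfaces.

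**(W3)** *Spline structure* (used in Section 3 only). Each $\psi_\lambda$ is a continuous piecewise polynomial of bounded degree on a Cartesian grid of width $\sim2^{-|\lambda|}$. Moreover, $v_\lambda=\int v\tilde\psi_\lambda$, where $\tilde\psi_\lambda$ is supported in $S_\lambda$, satisfies $\|\tilde\psi_\lambda\|_{L_2}\lesssim2^{|\lambda|}$, and annihilates affine functions if $|\lambda|\ge1$.

The isotropic spline wavelets on $\Box$ built from [DKU], which are used in [K1], have these properties. For surfaces see [DS]. The covering property of $\Sigma$ gives, for wavelets and single–scale functions alike,

$$\#\{\text{points of level }\ell\text{ with }\rho\le R2^{-\ell}\}\lesssim2^{(n-1)\ell}\min\{R,2^\ell\},\qquad R\ge1. \tag{2.1}$$

**Step 2 — The Optimality System in $\ell_2$:**
Put $\mathbf A=(a(\psi_\mu,\psi_\lambda))_{\lambda,\mu}$, $\mathbf B=(\langle B\psi_\mu,\theta_\lambda\rangle)_{\lambda,\mu}$ and $\mathbf f=(\langle f,\psi_\lambda\rangle)_\lambda$. Let $\mathbf T$ be the identity or the trace matrix of $\Gamma_y$, and let $\mathbf y_\Box$ be the coefficient vector of the target. The control problem is to minimize

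$$\tfrac\omega2\|\mathbf T\mathbf y-\mathbf y_\Box\|^2+\tfrac12\|\mathbf u\|^2\quad\text{subject to}\quad\mathbf A\mathbf y+\mathbf B^T\mathbf p=\mathbf f,\quad\mathbf B\mathbf y=\mathbf u .$$

By (W1), errors in $\mathbf u$ are errors in $H^{1/2}(\Gamma)$.

Fix $\alpha>0$ with $\mathbf v^T\mathbf A\mathbf v\ge\alpha\|\mathbf v\|^2$. After multiplying the adjoint state by $\alpha/\omega$, the optimality conditions of [K1, Theorem 3.7] read

$$\begin{aligned}\mathbf A\mathbf y+\mathbf B^T\mathbf p&=\mathbf f,&\mathbf B\mathbf y-\mathbf u&=\mathbf 0,\\ \mathbf A^T\mathbf z+\tfrac\alpha\omega\mathbf B^T\mathbf u+\alpha\mathbf T^T\mathbf e&=\mathbf 0,&\mathbf B\mathbf z&=\mathbf 0,\qquad\mathbf T\mathbf y-\mathbf e=\mathbf y_\Box .\end{aligned}$$

The *volume unknowns* are $\mathbf X=(\mathbf y,\mathbf z)$. For boundary observation, the *surface unknowns* are $\boldsymbol\xi=(\mathbf p,\mathbf u,\mathbf e)$, and we set $\chi=0$. For volume observation we eliminate $\mathbf e$, put $\boldsymbol\xi=(\mathbf p,\mathbf u)$ and set $\chi=1$. In both cases the system has the form

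$$\mathbf N\mathbf U:=\begin{pmatrix}\mathcal A&\mathcal C\\\mathcal B&\mathcal S\end{pmatrix}\begin{pmatrix}\mathbf X\\\boldsymbol\xi\end{pmatrix}=\begin{pmatrix}\mathbf F^\Box\\\mathbf F^\Gamma\end{pmatrix}=:\mathbf F,\qquad\mathcal A=\begin{pmatrix}\mathbf A&\mathbf 0\\\chi\alpha\mathbf I&\mathbf A^T\end{pmatrix}. \tag{2.2}$$

The nonzero blocks of $\mathcal B$ are trace matrices, those of $\mathcal C$ are multiples of transposed trace matrices, and those of $\mathcal S$ equal $-\mathbf I$. Neither $\mathcal A$ nor $\mathbf F^\Box$ depends on $\Gamma$, $\Gamma_y$ or $\omega$, and

$$\mathbf X^T\mathcal A\mathbf X\ge\tfrac\alpha2\|\mathbf X\|^2. \tag{2.3}$$

Up to the scaling and the elimination of $\mathbf e$, the operator $\mathbf N$ is that of [K1, Corollary 3.10]. By that result it is an automorphism of $\ell_2$.

**Step 3 — Accuracy and Cost:**
We fix $s>0$ and assume that

$$\tau:=\sup_{j\ge0}2^{sj}\,\big\|(U_\lambda)_{|\lambda|\ge j}\big\|<\infty. \tag{2.4}$$

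The algorithms do not need to know $\tau$.

A subscript $j$ on the matrices and right hand sides in (2.2) denotes restriction to the levels $\le j$. The discretization is *stable* if

$$\|\mathbf N_j^{-1}\|\le C_{\mathbf N}\quad\text{for all }j. \tag{2.5}$$

This is the standing assumption of [K1, Section 4], where it comes from the LBB condition. A fixed offset between the levels on $\Box$ and on $\Gamma$ is absorbed in the numbering. We use (2.5) only in Section 4.

Under (2.5), condition (2.4) says precisely that the Galerkin solutions converge like $2^{-sj}$. In [K1] the rate is written down for $\mathbf u$. It enters there for the other components too, since the inner iterations start from the previous level.

We charge one unit for each of the following:

- an arithmetic operation or an array access;
- an entry of $\mathbf M_\ell$, or of a single–scale stiffness or trace matrix on any level;
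- a wavelet coefficient of $f$ or $y_\Box$, or a value of $\rho$.

As in [K1], quadrature is thus not counted. Index sets near $\Sigma$ are generated from coarse to fine at a cost proportional to the bounds (2.1).

**Step 4 — Nested Iteration:**
Let $\Lambda_0\subseteq\Lambda_1\subseteq\cdots$ be finite index sets. Let $\mathbf R_j$ be possibly rectangular matrices with

$$c_R\|\mathbf v\|\le\|\mathbf R_j\mathbf v\|\le C_R\|\mathbf v\|,\qquad\mathbf v\in\ell_2(\Lambda_j), \tag{2.6}$$

and let $\mathbf v_j$ minimize $\|\mathbf R_j\mathbf v-\mathbf g_j\|$ for given vectors $\mathbf g_j$. Fix $i_0$ with $(1-c_R^2/C_R^2)^{i_0}(1+2^{s+1})\le1$.

ALGORITHM NESTED
STEP 1: Set $j=0$ and $\mathbf w=\mathbf 0$;
STEP 2: perform $i_0$ times the update $\mathbf w\leftarrow\mathbf w-C_R^{-2}\mathbf R_j^T(\mathbf R_j\mathbf w-\mathbf g_j)$;
STEP 3: if $j=J$, return $\mathbf w$; otherwise increase $j$, pad $\mathbf w$ with zeros and go to STEP 2.

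**Lemma 2.1** *If $\|\mathbf v\|\le\tau'$ and $\|\mathbf v_j-\mathbf v\|\le\tau'2^{-sj}$ for all $j\le J$, then the output satisfies $\|\mathbf w-\mathbf v\|\le2\tau'2^{-sJ}$.*

**Proof:**
Suppose that $\|\mathbf w-\mathbf v\|\le2\tau'2^{-s(j-1)}$ on entering level $j$, which is true for $j=0$. Then $\|\mathbf w-\mathbf v_j\|\le(1+2^{s+1})\tau'2^{-sj}$. Each update multiplies this distance by at most $1-c_R^2/C_R^2$. After STEP 2 it is at most $\tau'2^{-sj}$, which closes the induction. ∎

## 3 Piecewise Hölder Coefficients

In this section we assume (W3) and, for some $t\in(0,\frac12]$,

$$|\mathbf a(x)-\mathbf a(x')|+|\mathbf b(x)-\mathbf b(x')|\lesssim|x-x'|^t\quad\text{if the segment }[x,x']\text{ lies in }\Box\setminus\Sigma. \tag{3.1}$$

Surfaces across which the coefficients jump are thus included in $\Sigma$.

### 3.1 Well–Posedness in Weighted Spaces

We measure the distance of a wavelet from $\Sigma$ in units of its own size:

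$$k(\lambda):=\big\lfloor\log_2\big(1+2^{|\lambda|}\rho(x_\lambda)\big)\big\rfloor,\qquad\|\mathbf v\|_{\sigma,\beta}:=\big\|\big(2^{\sigma|\lambda|+\beta k(\lambda)}v_\lambda\big)_\lambda\big\|.$$

The corresponding space is $\ell_2^{\sigma,\beta}$. Surface indices have $k(\lambda)=0$, and the trace matrices involve only indices with bounded $k(\lambda)$. Since $\rho$ is Lipschitz continuous,

$$|k(\lambda)-k(\mu)|\le\big||\lambda|-|\mu|\big|+C\quad\text{if }S_\lambda\cap S_\mu\ne\emptyset. \tag{3.2}$$

For negative $\beta$, the norm $\|\cdot\|_{0,\beta}$ sees the control in full but discounts fine details far from $\Sigma$. We show that (2.2) remains well posed in such a norm.

**Lemma 3.1** *If $|\sigma|+|\beta|<t$ and $|\sigma|<\sigma_0$, then $\mathbf N$ and $\mathbf N^T$ are bounded on $\ell_2^{\sigma,\beta}$.*

**Proof:**
For the trace matrices and their transposes, $\beta$ is irrelevant, and the claim follows from (W1) and the trace theorem for $\pm\sigma$. It remains to treat $\mathbf A$ and $\mathbf A^T$.

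Fix $\mu$ of level $m$, and let $\lambda$ have level $\ell=m+d$, $d\ge0$. Both $a(\psi_\mu,\psi_\lambda)$ and $a(\psi_\lambda,\psi_\mu)$ have the form

$$\int_\Box(\mathbf h\cdot\nabla\psi_\lambda+h_0\psi_\lambda),\qquad\mathbf h=\mathbf a\nabla\psi_\mu\ \text{ or }\ \mathbf h=\mathbf a^T\nabla\psi_\mu+\mathbf b\psi_\mu .$$

Inverse estimates give $|\mathbf h|+|h_0|\lesssim2^{mn/2}$. Moreover, $\|\nabla\psi_\lambda\|_{L_1}+2^\ell\|\psi_\lambda\|_{L_1}\lesssim2^{-\ell n/2}$. Every entry is therefore $O(2^{-nd/2})$.

Among the $O(2^{nd})$ balls $S_\lambda$ which meet $S_\mu$, only $O(2^{(n-1)d})$ meet $\Sigma$ or a face of the grid of $\psi_\mu$. For all others we have $\int\nabla\psi_\lambda=0$, and by (3.1) the oscillation of $\mathbf h$ on $S_\lambda$ is $O(2^{mn/2-td})$. These entries are $O(2^{-(n/2+t)d})$. The sum of the squared entries over $|\lambda|=\ell$ is thus $O(2^{-d}+2^{-2td})=O(2^{-2td})$.

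Each $\lambda$ interacts with boundedly many $\mu$ of level $m$. By the Cauchy–Schwarz inequality, the blocks $(\ell,m)$ and $(m,\ell)$ of the matrix of absolute values have norm $O(2^{-td})$. By (3.2), the weights change their entries by factors $O(2^{(|\sigma|+|\beta|)d})$. Summation over $d$ completes the proof. ∎

**Lemma 3.2** *If $|\beta|<t$, then $\mathbf A^{-1}$ and $\mathbf A^{-T}$ are bounded on $\ell_2^{0,\beta}$.*

**Proof:**
Let $\mathbf Q_k$ be the restriction to the indices with $k(\lambda)=k$. It suffices to prove

$$\|\mathbf Q_k\mathbf A^{-1}\mathbf Q_i\|+\|\mathbf Q_k\mathbf A^{-T}\mathbf Q_i\|\lesssim2^{-t(k-i)},\qquad k\ge i. \tag{3.3}$$

Indeed, transposition then gives the bound $2^{-t|k-i|}$ for all $k,i$, and this is summable against $2^{\beta(k-i)}$. Since $\mathbf A^{-1}$ is bounded on $\ell_2$, we may assume that $k$ exceeds a large constant.

We use two estimates for the coefficient vector $\mathbf v$ of a function $v\in H^1(\Box)$:

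$$\|\mathbf Q_i\mathbf v\|\lesssim2^i\|v/\rho\|_{L_2(\Box)},\qquad\|\mathbf Q_k\mathbf v\|\lesssim2^{-k}\|\rho D^2v\|_{L_2(\Box\setminus\Sigma)}. \tag{3.4}$$

For the first, let $k(\lambda)=i$ and $|\lambda|=\ell$. Then $|v_\lambda|\lesssim2^\ell\|v\|_{L_2(S_\lambda\cap\Box)}$, and $2^\ell\lesssim2^i/\rho$ on $S_\lambda$. For the second, let $k(\lambda)=k$. Then $\ell\ge1$, the ball $S_\lambda$ avoids $\Sigma$, and $2^{-\ell}\lesssim2^{-k}\rho$ on it. The Bramble–Hilbert lemma gives $|v_\lambda|\lesssim2^{-\ell}\|D^2v\|_{L_2(S_\lambda)}$. In both cases one squares, uses the bounded overlap on each level, and sums a geometric series in $\ell$ under the integral.

Now let $\mathbf g=\mathbf Q_i\mathbf g$ have norm one, and put $g(v):=\mathbf g^T\mathbf v$. By the first estimate in (3.4), the restriction of $g$ to $\Box\setminus\Sigma$ is a function with $\|\rho g\|_{L_2}\lesssim2^i$. Let $w$ solve $a(w,\cdot)=g$.

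Define $\mathbf a_k(x)$ and $\mathbf b_k(x)$ as the means of $\mathbf a$ and $\mathbf b$ over the ball of radius $2^{-k}\rho(x)$ about $x$. These functions are locally Lipschitz continuous off $\Sigma$. By (3.1),

$$|\mathbf a-\mathbf a_k|+|\mathbf b-\mathbf b_k|\lesssim2^{-tk},\qquad\rho\,(|\nabla\mathbf a_k|+|\nabla\mathbf b_k|)\lesssim2^{(1-t)k}.$$

For large $k$, the form with these coefficients is uniformly coercive. Its solution $w_k$ for the right hand side $g$ satisfies $\|w_k\|_{H^1}\lesssim1$ and $\|w-w_k\|_{H^1}\lesssim2^{-tk}$. Off $\Sigma$ we have

$$-\nabla\cdot(\mathbf a_k\nabla w_k)=h:=g-\mathbf b_k\cdot\nabla w_k-a_0w_k .$$

By interior regularity [GT, Theorem 8.8], $w_k\in H^2_{\rm loc}(\Box\setminus\Sigma)$. Each first derivative satisfies

$$-\nabla\cdot(\mathbf a_k\nabla\partial w_k)=\partial h+\nabla\cdot((\partial\mathbf a_k)\nabla w_k).$$

We apply Caccioppoli's inequality to this equation on the balls of a Whitney covering of $\Box\setminus\Sigma$ and sum. This gives

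$$\|\rho D^2w_k\|_{L_2}\lesssim(1+\|\rho\nabla\mathbf a_k\|_{L_\infty})\|\nabla w_k\|_{L_2}+\|\rho h\|_{L_2}\lesssim2^{(1-t)k}+2^i .$$

Using (W1) for $w-w_k$ and (3.4) for $w_k$, we obtain

$$\|\mathbf Q_k\mathbf A^{-1}\mathbf g\|\lesssim2^{-tk}+2^{i-k}\lesssim2^{-t(k-i)}.$$

For $\mathbf A^{-T}$, one replaces $\mathbf a_k$ by $\mathbf a_k^T$ and takes $h=g+\nabla\cdot(\mathbf b_kw_k)-a_0w_k$. Again $\|\rho h\|_{L_2}\lesssim2^{(1-t)k}+2^i$, and (3.3) follows. ∎

**Proposition 3.3** *For $0\le\beta<t$, the operator $\mathbf N$ is an automorphism of $\ell_2^{0,-\beta}$.*

**Proof:**
By duality and Lemma 3.1, it suffices to bound $\mathbf N^{-T}$ on $\ell_2^{0,\beta}\subseteq\ell_2$. Let $\mathbf H=(\mathbf H^\Box,\mathbf H^\Gamma)$ belong to this space and put $(\mathbf X',\boldsymbol\xi')=\mathbf N^{-T}\mathbf H\in\ell_2$. Then

$$\|\boldsymbol\xi'\|_{0,\beta}=\|\boldsymbol\xi'\|\lesssim\|\mathbf H\|,\qquad\mathbf X'=\mathcal A^{-T}(\mathbf H^\Box-\mathcal B^T\boldsymbol\xi').$$

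The vector $\mathcal B^T\boldsymbol\xi'$ lives on indices with bounded $k(\lambda)$. Since $\mathcal A$ is block triangular, Lemma 3.2 shows that $\mathcal A^{-T}$ is bounded on $\ell_2^{0,\beta}$. Hence $\|\mathbf X'\|_{0,\beta}\lesssim\|\mathbf H\|_{0,\beta}$. ∎

No regularity up to $\Gamma$ has been used, so corners of the surfaces and contacts between them play no role.

### 3.2 Computational Work for ALGORITHM GRADED

Choose $0<r<\beta<t$ with $r\ne s/(n-1)$, and set

$$\mathbf W:=\operatorname{diag}\big(2^{-\beta k(\lambda)}\big),\qquad\widehat{\mathbf N}:=\mathbf W\mathbf N\mathbf W^{-1},\qquad\Lambda_j:=\{\lambda:\ s|\lambda|+r\,k(\lambda)\le sj\}.$$

Let $\mathbf P_j$ be the restriction to $\Lambda_j$. This set contains all surface indices of level at most $j$. The integer $L$ below will be fixed shortly.

ALGORITHM GRADED
STEP 1: For $j=0,\dots,J$, let $\mathbf R_j:=\mathbf P_{j+L}\widehat{\mathbf N}\mathbf P_j$ and $\mathbf g_j:=\mathbf P_{j+L}\mathbf W\mathbf F$;
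STEP 2: run ALGORITHM NESTED;
STEP 3: return the surface part $\tilde{\boldsymbol\xi}$ of the result.

We first verify (2.6). By Proposition 3.3, $\widehat{\mathbf N}$ is an automorphism of $\ell_2$. For small $\zeta>0$, Lemma 3.1 shows that $\mathbf N$ is bounded on $\ell_2^{\zeta s,\,\zeta r-\beta}$. Equivalently, $\widehat{\mathbf N}$ is bounded for the weight $2^{\zeta(s|\lambda|+rk(\lambda))}$. This weight is at most $2^{\zeta sj}$ on $\Lambda_j$ and at least $2^{\zeta s(j+L)}$ outside $\Lambda_{j+L}$. Hence

$$\|(\mathbf I-\mathbf P_{j+L})\widehat{\mathbf N}\mathbf P_j\|\lesssim2^{-\zeta sL},$$

and (2.6) holds for a sufficiently large $L$ independent of $j$.

Next we estimate the error. An index of level $\ell\le j$ outside $\Lambda_j$ has $k(\lambda)>s(j-\ell)/r$. From (2.4) and $\beta>r$ we get

$$\|(\mathbf I-\mathbf P_j)\mathbf W\mathbf U\|\le\tau2^{-sj}+\sum_{\ell=0}^j2^{-\beta s(j-\ell)/r}\,\tau2^{-s\ell}\lesssim\tau2^{-sj}. \tag{3.5}$$

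Since $\mathbf R_j\mathbf v_j$ is the orthogonal projection of $\mathbf g_j$ onto the range of $\mathbf R_j$,

$$\|\mathbf v_j-\mathbf P_j\mathbf W\mathbf U\|\lesssim\|\mathbf g_j-\mathbf R_j\mathbf P_j\mathbf W\mathbf U\|=\|\mathbf P_{j+L}\widehat{\mathbf N}(\mathbf I-\mathbf P_j)\mathbf W\mathbf U\|\lesssim\tau2^{-sj}.$$

Thus Lemma 2.1 applies with $\mathbf v=\mathbf W\mathbf U$ and $\tau'\sim\tau$. As $\mathbf W$ is the identity on surface indices, $\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|\lesssim\tau2^{-sJ}$.

It remains to count operations. The points of level $\ell$ in $\Lambda_j$ satisfy

$$\rho\le d_\ell:=2^{1-\ell+s(j-\ell)/r}.$$

Let $\mathcal L_\ell:=\{\rho\le Cd_\ell\}$ with a large constant $C$. By (2.1), the number of points of level $\ell$ in $\mathcal L_\ell$, summed over $\ell\le j$, is bounded by a multiple of

$$\sum_{\ell=0}^j2^{(n-1)\ell}\min\{2^\ell,2^{s(j-\ell)/r}\}\lesssim2^{\kappa j},\qquad\kappa:=\max\Big\{n-1,\ \frac{ns}{s+r}\Big\}. \tag{3.6}$$

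Indeed, for $s/r<n-1$ the terms decrease geometrically away from $\ell=j$. For $s/r>n-1$ they decrease geometrically on both sides of $\ell=sj/(s+r)$.

The section of $\mathbf A$ on $\Lambda_j$ is applied by the usual two sweeps, compare [KS]. Since $d_{\ell-1}\ge2d_\ell\ge2^{2-\ell}$, the matrix $\mathbf M_\ell$ links points in $\mathcal L_\ell$ only to points in $\mathcal L_{\ell-1}$. Split a function with coefficients in $\Lambda_j$ by levels, $v=v_{\le\ell}+v_{>\ell}$.

- From coarse to fine, $\mathbf M_\ell$ gives the $\Phi_\ell$–coefficients of $v_{\le\ell}$ in $\mathcal L_\ell$. It needs only those of $v_{\le\ell-1}$ in $\mathcal L_{\ell-1}$ and the part of $v$ on level $\ell$.
- From fine to coarse, $\mathbf M_{\ell+1}^T$ gives the vector $a(v_{>\ell},\Phi_\ell)$, which is supported in $\mathcal L_\ell$. It needs only $a(v_{>\ell+1},\Phi_{\ell+1})$ and the contribution of the part of $v$ on level $\ell+1$.

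Each value $a(v,\psi_\lambda)$, $\lambda\in\Lambda_j$, then costs $O(1)$ further operations. The same sweeps apply to the adjoint form and to the trace forms, which are local as well. Hence $\mathbf R_j$ and $\mathbf R_j^T$ are applied in $O(2^{\kappa j})$ operations, and the total cost is $O(2^{\kappa J})$.

Taking $r$ close to $t$, we arrive at the first main result.

**Theorem 3.4** *Assume (W1)–(W3), (2.4), and (3.1) with $0<t\le\frac12$. For either kind of observation, ALGORITHM GRADED computes the surface unknowns, in particular the control, with*

$$\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|\lesssim\tau2^{-sJ}.$$

*With suitable parameters, its cost in the model of Section 2 is*

$$O\big(N_J^{1-1/n}\big)\quad\text{if }t>\frac s{n-1},\qquad\qquad O\big(N_J^{\frac s{s+t}+\varepsilon}\big)\quad\text{if }t\le\frac s{n-1},$$

*where $\varepsilon>0$ can be prescribed. The stability condition (2.5) is not required.*

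A fixed number of additional levels makes the constant in the error bound as small as desired.

**Remark 3.5** *No method which outputs a wavelet approximation of all of $\mathbf U$ can achieve this under (2.4) alone. Let $\mathbf y$ have $\sim2^{nJ}$ equal coefficients on level $J$, located away from $\Gamma$, with $\|\mathbf y\|=2^{-sJ}$. Put $\mathbf f=\mathbf A\mathbf y$ and $\mathbf y_\Box=\mathbf T\mathbf y$. Then all other components of $\mathbf U$ vanish and $\tau=1$, but an error of at most $2^{-sJ-1}$ requires three quarters of these coefficients.*

## 4 Bounded Coefficients

We now drop (3.1) and (W3), and take $\Sigma=\Gamma\cup\Gamma_y\cup\partial\Box$. We factorize a perturbation of $\mathcal A_j$ without reference to $\Gamma$ or $\Gamma_y$. The factors will allow a solve with input and output near any such $\Sigma$ to touch only $O(2^{(n-1)j})$ numbers.

### 4.1 An Incomplete Factorization

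Fix $j$. Let $\mathbf K_j$ be the single–scale matrix on level $j$ which corresponds to $\operatorname{diag}(\mathbf A_j,\mathbf A_j^T)$. The remaining block $\chi\alpha\mathbf I$ of $\mathcal A$ does not couple different levels, and we write $\mathcal A^\circ_\ell$ for its contribution on level $\ell$. The matrices $\mathbf M_\ell$ act on both components.

The parameters are a number $\vartheta>0$ and an integer $q$, and we set $q_\ell:=q\,(j-\ell+1)$.

ALGORITHM FACTOR$(j)$
STEP 1: For $\ell=j,\dots,1$, carry out STEPS 2–4;
STEP 2: split according to $(\Phi_{\ell-1},\Psi_\ell)$,
$$\mathbf M_\ell^T\mathbf K_\ell\mathbf M_\ell=\begin{pmatrix}\mathbf K_\ell^{cc}&\mathbf K_\ell^{cf}\\\mathbf K_\ell^{fc}&\mathbf K_\ell^{ff}\end{pmatrix},\qquad\mathbf D_\ell:=\mathbf K_\ell^{ff}+\mathcal A_\ell^\circ;$$
STEP 3: compute $\boldsymbol\Pi_\ell:=\vartheta\sum_{i=0}^{q_\ell-1}(\mathbf I-\vartheta\mathbf D_\ell)^i$, and obtain $\mathbf G_\ell$ from it by deleting the entries with $|x_\lambda-x_\mu|>q_\ell2^{-\ell}$;
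STEP 4: set $\mathbf K_{\ell-1}:=\mathbf K_\ell^{cc}-\mathbf K_\ell^{cf}\mathbf G_\ell\mathbf K_\ell^{fc}$, without any truncation;
STEP 5: finally set $\mathbf D_0:=\mathbf K_0+\mathcal A_0^\circ$ and $\mathbf G_0:=\mathbf D_0^{-1}$.

As long as the $\mathbf G_\ell$ are invertible, put $\mathbf E_\ell:=\mathbf G_\ell^{-1}-\mathbf D_\ell$. STEP 4 is then an exact elimination step with pivot $\mathbf D_\ell+\mathbf E_\ell$. Adding a matrix to the diagonal block of level $\ell$ commutes with the elimination of finer levels. Consequently, the algorithm performs *exact* block Gaussian elimination on

$$\widetilde{\mathcal A}_j:=\mathcal A_j+\mathbf E,\qquad\mathbf E:=\operatorname{diag}(\mathbf E_0,\dots,\mathbf E_j),\quad\mathbf E_0=\mathbf 0, \tag{4.1}$$

with the levels not yet eliminated kept in single–scale coordinates. In particular, let $\mathcal A_{[\ell]}$ be the section of $\mathcal A$ on the levels $\ell,\dots,j$. Then $\mathbf D_\ell$ is the Schur complement, on level $\ell$, of

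$$\mathcal A_{[\ell]}+\operatorname{diag}(\mathbf 0,\mathbf E_{\ell+1},\dots,\mathbf E_j). \tag{4.2}$$

**Lemma 4.1** *There is a $\vartheta>0$ with the following property. For every $\delta\in(0,\alpha/8]$ there is a $q$, independent of $j$, such that all $\mathbf G_\ell$ are invertible and*

$$\|\mathbf E_\ell\|\le\delta\,2^{-(s+1)(j-\ell)}. \tag{4.3}$$

**Proof:**
For a real function $\varphi$ on $\overline\Box$ and a matrix $\mathbf H$, let $\mathbf H^\varphi$ have the entries $e^{\varphi(x_\lambda)-\varphi(x_\mu)}H_{\lambda\mu}$. Put

$$|\mathbf H|_\gamma:=\sup\{\|\mathbf H^\varphi\|:\ \operatorname{Lip}\varphi\le\gamma\}.$$

This norm is submultiplicative, nondecreasing in $\gamma$, and at least $\|\mathbf H\|$.

Let $\operatorname{Lip}\varphi\le\gamma2^\ell$ with $\gamma\le1$. Group the indices of $\mathcal A_{[\ell]}$ by the dyadic cubes of side $2^{-\ell}$ which contain their points. Since $\mathcal A_{[\ell]}$ has range $2c2^{-\ell}$, each block row and block column contains boundedly many nonzero blocks. Each such block has norm at most $\|\mathcal A\|$, and $\varphi$ varies by $O(\gamma)$ over its two cubes. Hence $\|\mathcal A_{[\ell]}^\varphi-\mathcal A_{[\ell]}\|\lesssim\gamma$. We fix $\gamma$, independently of $\ell$ and $j$, so that this difference is at most $\alpha/8$.

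We now prove by descending induction the stronger estimate

$$|\mathbf E_\ell|_{\gamma2^{\ell-1}}\le\delta\,2^{-(s+1)(j-\ell)}. \tag{4.4}$$

Assume (4.4) on the levels $m>\ell$, and let $\operatorname{Lip}\varphi\le\gamma2^\ell$. Since $\gamma2^\ell\le\gamma2^{m-1}$, we have $\|\mathbf E_m^\varphi\|\le\alpha/8$. Let $\mathbf H$ be the matrix (4.2). By (2.3), $\mathbf H^\varphi$ is coercive with constant $\alpha_1:=\alpha/4$ and has norm at most $C_0:=\|\mathcal A\|+\alpha/4$.

The Schur complement of $\mathbf H^\varphi$ is $\mathbf D_\ell^\varphi$. Every $\mathbf x$ on level $\ell$ has an extension $\hat{\mathbf x}$ with $\mathbf H^\varphi\hat{\mathbf x}=(\mathbf D_\ell^\varphi\mathbf x,\mathbf 0)$, and

$$\alpha_1\|\hat{\mathbf x}\|^2\le\mathbf x^T\mathbf D_\ell^\varphi\mathbf x\le C_0\|\hat{\mathbf x}\|\,\|\mathbf x\|.$$

Thus $\mathbf D_\ell^\varphi$ is coercive with constant $\alpha_1$ and has norm at most $C_1:=C_0^2/\alpha_1$. For $\ell=0$, this shows that STEP 5 is well defined, and nothing more is needed.

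For $\ell\ge1$, take $\vartheta:=\alpha_1/C_1^2$. Then

$$|\mathbf I-\vartheta\mathbf D_\ell|_{\gamma2^\ell}\le\kappa_0:=(1-\alpha_1^2/C_1^2)^{1/2}<1.$$

Since $\boldsymbol\Pi_\ell=(\mathbf I-(\mathbf I-\vartheta\mathbf D_\ell)^{q_\ell})\mathbf D_\ell^{-1}$, it follows that

$$|\boldsymbol\Pi_\ell-\mathbf D_\ell^{-1}|_{\gamma2^\ell}\le\kappa_0^{q_\ell}/\alpha_1,\qquad|\boldsymbol\Pi_\ell|_{\gamma2^\ell}\le2/\alpha_1 .$$

The choice $\varphi=\gamma2^\ell|\cdot-x_\mu|$ shows that the entries of $\boldsymbol\Pi_\ell$ are $O(e^{-\gamma2^\ell|x_\lambda-x_\mu|})$. Schur's test and (W2) now give

$$|\boldsymbol\Pi_\ell-\mathbf G_\ell|_{\gamma2^{\ell-1}}\lesssim e^{-\gamma q_\ell/4}.$$

Put $\boldsymbol\Delta:=\mathbf D_\ell\mathbf G_\ell-\mathbf I$ and $\kappa_1:=\max\{\kappa_0,e^{-\gamma/4}\}<1$. We have shown that $|\boldsymbol\Delta|_{\gamma2^{\ell-1}}\le C_2\kappa_1^{q_\ell}$, with $C_2$ independent of $q,\ell,j$. For large $q$ this is at most $\frac12$. Then $\mathbf G_\ell$ is invertible, and

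$$\mathbf E_\ell=-(\mathbf I+\boldsymbol\Delta)^{-1}\boldsymbol\Delta\mathbf D_\ell,\qquad|\mathbf E_\ell|_{\gamma2^{\ell-1}}\le2C_1C_2\,\kappa_1^{q(j-\ell+1)}.$$

A sufficiently large $q$ yields (4.4). ∎

The induction does not deteriorate because the decay rate lost in each truncation, a factor two, is regained when the mesh width doubles.

### 4.2 Computational Work for ALGORITHM SURFACE

A system with matrix $\widetilde{\mathcal A}_j$ is solved by substitution. Let the right hand side be given by its values $\mathbf h_j$ on $\Phi_j$. For $\ell=j,\dots,1$ one computes

$$(\mathbf h_\ell^c,\mathbf h_\ell^f)=\mathbf M_\ell^T\mathbf h_\ell,\qquad\mathbf h_{\ell-1}=\mathbf h_\ell^c-\mathbf K_\ell^{cf}\mathbf G_\ell\mathbf h_\ell^f . \tag{4.5}$$

Then one sets $\mathbf x_0=\mathbf G_0\mathbf h_0$ and, for $\ell=1,\dots,j$,

$$\mathbf x_\ell^f=\mathbf G_\ell(\mathbf h_\ell^f-\mathbf K_\ell^{fc}\mathbf x_{\ell-1}),\qquad\mathbf x_\ell=\mathbf M_\ell(\mathbf x_{\ell-1},\mathbf x_\ell^f). \tag{4.6}$$

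The solution has the single–scale coefficients $\mathbf x_j$ and the wavelet coefficients $\mathbf x_0,\mathbf x_1^f,\dots,\mathbf x_j^f$. For a right hand side in wavelet coordinates, one starts from $\mathbf h_j=\mathbf 0$ and adds its part of level $\ell$ to $\mathbf h_\ell^f$, or to $\mathbf h_0$ if $\ell=0$.

**Lemma 4.2** *(i) ALGORITHM FACTOR$(j)$ and a complete solve cost $O(2^{nj})$ operations.*

*(ii) Given the factors, $\mathcal B_j\widetilde{\mathcal A}_j^{-1}\mathcal C_j$ and its transpose are applied exactly in $O(2^{(n-1)j})$ operations.*

**Proof:**
Write $\nu:=j-\ell+1$, and let $\mathbf K_\ell$ have range $b_\ell2^{-\ell}$, with $b_j=2c$. The blocks in STEP 2 have range $(b_\ell+2c)2^{-\ell}$. Hence $\mathbf K_{\ell-1}$ has range $(2b_\ell+4c+q_\ell)2^{-\ell}$, and we may take

$$b_{\ell-1}=b_\ell+2c+q_\ell/2 .$$

Thus $b_\ell\lesssim\nu^2$, and the powers in STEP 3 have range $O(\nu^32^{-\ell})$. Level $\ell$ requires $O(\nu)$ products of matrices with $O(\nu^{3n})$ entries per row. It therefore costs $O(\nu^{6n+1}2^{n\ell})$. The sum over $\ell\le j$ is $O(2^{nj})$, and the same bound covers (4.5) and (4.6). This proves (i).

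For (ii), the fast wavelet transform on the surfaces and the single–scale trace matrices produce the vector $\mathbf h_j$ belonging to $\mathcal C_j\boldsymbol\xi$ in $O(2^{(n-1)j})$ operations. It is supported in $\{\rho\le c2^{-j}\}$. Likewise, $\mathcal B_j$ needs only the entries of $\mathbf x_j$ in this layer.

All matrices in (4.5) and (4.6) have range $O(\nu^22^{-\ell})$, and

$$\sum_{m=\ell}^j(j-m+1)^22^{-m}\lesssim\nu^22^{-\ell}.$$

Hence the nonzero entries in (4.5) lie in a layer $\{\rho\lesssim\nu^22^{-\ell}\}$. So do the entries in (4.6) on which the required part of $\mathbf x_j$ depends. We compute only these. By (2.1), level $\ell$ costs $O(\nu^{2n+2}2^{(n-1)\ell})$. Since $n\ge2$, the sum is $O(2^{(n-1)j})$. The transpose is applied in the same way with the transposed factors. ∎

Now assume (2.5), and take $\delta:=\min\{\alpha/8,\,1/(2C_{\mathbf N})\}$ in Lemma 4.1.

ALGORITHM SURFACE
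STEP 1 (set–up, done once): for $j=0,\dots,J$, run FACTOR$(j)$ and store the factors and the single–scale coefficients of $\widetilde{\mathcal A}_j^{-1}\mathbf F_j^\Box$;
STEP 2 (for each problem): on the surface indices of level at most $j$, let
$$\mathbf R_j:=\mathcal S_j-\mathcal B_j\widetilde{\mathcal A}_j^{-1}\mathcal C_j,\qquad\mathbf g_j:=\mathbf F_j^\Gamma-\mathcal B_j\widetilde{\mathcal A}_j^{-1}\mathbf F_j^\Box,$$
run ALGORITHM NESTED and return its result $\tilde{\boldsymbol\xi}$.

Let $\widetilde{\mathbf N}_j$ be $\mathbf N_j$ with $\mathcal A_j$ replaced by $\widetilde{\mathcal A}_j$. By the choice of $\delta$, we have $\|\widetilde{\mathbf N}_j^{-1}\|\le2C_{\mathbf N}$ and $\|\widetilde{\mathcal A}_j^{-1}\|\le4/\alpha$. Thus $\mathbf R_j$ is uniformly bounded. Its inverse is a block of $\widetilde{\mathbf N}_j^{-1}$, so (2.6) holds. Moreover, $\mathbf v_j=\mathbf R_j^{-1}\mathbf g_j$ is the surface part of $\widetilde{\mathbf U}_j:=\widetilde{\mathbf N}_j^{-1}\mathbf F_j$.

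Let $\mathbf U^{\le j}=(\mathbf X^{\le j},\boldsymbol\xi^{\le j})$ be the truncation of $\mathbf U$ to the levels $\le j$. Then

$$\widetilde{\mathbf N}_j(\widetilde{\mathbf U}_j-\mathbf U^{\le j})=\big(\mathbf N(\mathbf U-\mathbf U^{\le j})\big)^{\le j}-(\mathbf E\mathbf X^{\le j},\mathbf 0).$$

The first term on the right is $O(\tau2^{-sj})$ by (2.4). For the second, the bound $\|\mathbf E\|\le\delta$ would not suffice. However, $\mathbf E$ is block diagonal, so (4.3) and (2.4) give

$$\|\mathbf E\mathbf X^{\le j}\|\le\sum_{\ell=0}^j\delta\,2^{-(s+1)(j-\ell)}\,\tau2^{-s\ell}\le2\delta\tau2^{-sj}. \tag{4.7}$$

Hence $\|\mathbf v_j-\boldsymbol\xi\|\lesssim\tau2^{-sj}$, and Lemma 2.1 applies with $\mathbf v=\boldsymbol\xi$.

By Lemma 4.2, STEP 1 costs $O(2^{nJ})$. In STEP 2, the vector $\mathbf g_j$ needs only the stored entries near $\Sigma$, and a bounded number of applications of $\mathbf R_j$ and $\mathbf R_j^T$ is made on each level. This establishes the second main result.

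**Theorem 4.3** *Consider a family of control problems with one kind of observation, the same coercive form $a$ with bounded measurable coefficients, the same wavelets on $\Box$, the same $f$ and, for volume observation, the same $y_\Box$. The surfaces $\Gamma,\Gamma_y$ and a boundary target may vary, and $\omega$ may vary in a compact subset of $(0,\infty)$.*

*Assume that the geometric hypotheses of Section 2, (W1), (W2) and (2.5) hold with common constants, and that each solution satisfies (2.4). Then the set–up of ALGORITHM SURFACE costs $O(N_J)$ operations. Afterwards, for each problem of the family, an approximation with*

$$\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|\lesssim\tau2^{-sJ}$$

*is computed in $O(N_J^{1-1/n})$ operations.*

In particular, $N_J^{1/n}$ different positions of the boundary together cost no more, up to a constant, than the bound of [K1] for one.

**Remark 4.4** *After either algorithm, $\widetilde{\mathbf X}:=\widetilde{\mathcal A}_J^{-1}(\mathbf F_J^\Box-\mathcal C_J\tilde{\boldsymbol\xi})$ is obtained in $O(N_J)$ operations. It satisfies*

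$$\widetilde{\mathcal A}_J(\widetilde{\mathbf X}-\mathbf X^{\le J})=\big(\mathcal A(\mathbf X-\mathbf X^{\le J})+\mathcal C(\boldsymbol\xi-\tilde{\boldsymbol\xi})\big)^{\le J}-\mathbf E\mathbf X^{\le J}.$$

*By (2.4) and (4.7), $\|\mathbf X-\widetilde{\mathbf X}\|\lesssim\tau2^{-sJ}$. This recovers the linear cost bound of [K1] for the full solution.*

## 5 A Model Example and Lower Bounds

Let $\Gamma$ and $\Gamma'$ be disjoint spheres in the open cube. We observe on $\Gamma_y=\Gamma\cup\Gamma'$, using on $\Gamma$ the same basis as for the control. Fix $\omega>0$ and $0<s<\sigma_0$.

For $0\le t\le\frac12$, let $\mathcal P_t$ be the class of all data $(\eta,f,y_\Box)$ such that

$$a(v,w)=\int_\Box\big((1+\eta)\nabla v\cdot\nabla w+vw\big),\qquad|\eta|\le\tfrac12,\qquad|\eta(x)-\eta(x')|\le|x-x'|^t,$$

and such that $\tau\le1$ in (2.4). For $t=0$ the Hölder condition is no restriction. Given (W3), Theorem 3.4 applies uniformly on $\mathcal P_t$ for $t>0$. Theorem 4.3 applies to each member of $\mathcal P_0$, with uniform constants, if the bases satisfy the LBB condition.

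We consider deterministic algorithms which evaluate at most $m$ linear functionals of $(\eta,f,y_\Box)$, chosen adaptively. All other computation is free. This includes every algorithm of cost $m$ in the model of Section 2.

A subscript $0$ on an operator now refers to $\eta=0$. Let $\mathbf Y$ map a control to the trace on $\Gamma'$ of the state with $\eta=0$ and $f=0$. Let $\mathbf t_f$ be the trace on $\Gamma'$ of the state with $\eta=0$, source $f$ and zero control. If $\mathbf y_\Box=(\mathbf d,\mathbf d')$, the optimal control for $\eta=0$ solves

$$\big((1+\omega)\mathbf I+\omega\mathbf Y^T\mathbf Y\big)\mathbf u=\omega\mathbf d+\omega\mathbf Y^T(\mathbf d'-\mathbf t_f). \tag{5.1}$$

**Lemma 5.1** *The operator $\mathbf N_0^{-1}$ is bounded on $\ell_2^{s,0}$.*

**Proof:**
The Neumann operator $A_0=-\Delta+1$ on the cube is an isomorphism $H^{1+s}\to(H^{1-s})'$, by $H^2$–regularity and interpolation. The operator $BA_0^{-1}B'$ differs from the single layer operator on the sphere $\Gamma$ by an operator with smooth kernel. It is therefore Fredholm of index zero from $H^{-1/2+s}(\Gamma)$ to $H^{1/2+s}(\Gamma)$, see [Mc, Chapter 7]. It is also injective, being positive definite on $H^{-1/2}(\Gamma)$.

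By (W1), the symmetric matrix

$$\mathbf L_0=\begin{pmatrix}\mathbf A_0&\mathbf B^T\\\mathbf B&\mathbf 0\end{pmatrix}$$

is thus an automorphism of $\ell_2^{s,0}$. The trace matrices and their transposes are bounded on this space, and hence so is $\mathbf Y^T$. By interior regularity near $\Gamma'$, $\mathbf Y$ maps $\ell_2$ boundedly into $\ell_2^{s,0}$.

Take any right hand side in $\ell_2^{s,0}$ and use $\mathbf L_0^{-1}$ to eliminate all unknowns except $\mathbf u$. This leaves an equation with the matrix in (5.1) and a right hand side $\mathbf h$ bounded in $\ell_2^{s,0}$. Therefore

$$\|\mathbf u\|_{s,0}\lesssim\|\mathbf h\|_{s,0}+\|\mathbf u\|\lesssim\|\mathbf h\|_{s,0}.$$

Back substitution bounds the other unknowns. ∎

We use the standard adversary argument of information–based complexity [No]. Run the algorithm on the zero data, whose control is zero, and record the functionals it evaluates. Any data annihilated by them produce the same output. If such data lie in $\mathcal P_t$ and have control $\mathbf u$, the error on one of the two inputs is at least $\|\mathbf u\|/2$. Note also that $\tau\le\|\mathbf U\|_{s,0}$.

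*Hiding a target.* Let $\eta=0$, $f=0$ and $\mathbf d'=\mathbf 0$. Take the least $j$ for which $\Gamma$ carries more than $m$ indices of level at most $j$, so that $2^j\sim m^{1/(n-1)}$. Some $\mathbf d\ne\mathbf 0$ supported on these indices is annihilated by the recorded functionals. Scale it so that $\|\mathbf d\|$ is a small fixed multiple of $2^{-sj}$. Then $\tau\le1$ by Lemma 5.1, while (5.1) gives

$$\|\mathbf u\|\sim\|\mathbf d\|\sim m^{-s/(n-1)}. \tag{5.2}$$

*Hiding a coefficient and a source.* Let $y_\Box=0$. For $\eta=0$, the map $f\mapsto\mathbf u$ does not vanish. Indeed, $\mathbf t_f$ takes every value as $f$ varies, and $\mathbf Y\ne\mathbf 0$ because the control $u=1$ gives a positive state.

Hence there are a unit vector $\mathbf g$ and $0\ne w\in H^1(\Box)$ with

$$\mathbf g^T\mathbf u=\langle f,w\rangle\quad\text{for all }f,\text{ when }\eta=0 .$$

Sources in the range of $B'$ give $\mathbf u=\mathbf 0$, so $w$ vanishes on $\Gamma$ and is not constant. After renumbering the coordinates, there is a closed cube $Q\subset\Box\setminus\Gamma_y$ with $I_Q:=\int_Q\partial_1w\ne0$.

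Let $\phi\in C_c^\infty((0,1)^n)$ be a product of functions of one variable with $\int(\partial_1\phi)^2=1$. The field $\Xi:=(\partial_1\phi)\nabla\phi$ then has mean $e_1=(1,0,\dots,0)$. Divide $Q$ into $M$ cubes $x_i+[0,h]^n$. For $\mathbf c\in[-1,1]^M$ and a small constant $\epsilon>0$, put

$$\eta=\epsilon h^t\sum_ic_i\,(\partial_1\phi)\Big(\frac{\cdot-x_i}h\Big),\qquad v=\epsilon h^{1+s}\sum_ic_i\,\phi\Big(\frac{\cdot-x_i}h\Big),\qquad f=A_0v .$$

These data depend linearly on $\mathbf c$. Choose $\mathbf c$ as an extreme point of the set of vectors in $[-1,1]^M$ whose data are annihilated by the recorded functionals. At most $m$ of its entries differ from $\pm1$.

We check that the data belong to $\mathcal P_t$. Since

$$\|\eta\|_{L_\infty}+h\|\nabla\eta\|_{L_\infty}\lesssim\epsilon h^t,$$

the conditions on $\eta$ hold for small $\epsilon$. The same bound, inserted in the Slobodeckij seminorm, gives

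$$\|\eta g\|_{H^s}\lesssim\epsilon h^t\big(\|g\|_{H^s}+h^{-s}\|g\|_{L_2}\big).$$

Consequently, $\mathbf H:=\mathbf N-\mathbf N_0$ has norm $O(\epsilon h^t)$ both on $\ell_2$ and for the norm $\|\mathbf V\|+h^s\|\mathbf V\|_{s,0}$. By Lemma 5.1, $\mathbf N_0^{-1}$ is uniformly bounded for the latter norm.

For the coefficient $\eta=0$ and this $f$, the solution $\mathbf U^0$ has state $v$, and all its other components vanish. It is $O(\epsilon h^s)$ in both norms. For small $\epsilon$, the Neumann series for

$$\mathbf U=(\mathbf I+\mathbf N_0^{-1}\mathbf H)^{-1}\mathbf U^0$$

converges in both norms. It gives $\|\mathbf U\|_{s,0}\lesssim\epsilon$, and so $\tau\le1$.

The vector $\mathbf H\mathbf U^0$ represents the source $\int\eta\nabla v\cdot\nabla(\cdot)$. The first two terms of the series therefore yield

$$\begin{aligned}\mathbf g^T\mathbf u&=-\int_Q\eta\,\nabla v\cdot\nabla w+O(\epsilon^3h^{s+2t})\\&=-\epsilon^2h^{s+t}\Big(\int_Q\sum_ic_i^2\,\Xi\Big(\frac{x-x_i}h\Big)\cdot\nabla w\,dx+O(\epsilon)\Big).\end{aligned}$$

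If all $c_i^2$ are replaced by one, the sum is periodic and converges weakly to $e_1$ in $L_2(Q)$ as $h\to0$. The replacement changes the sum by $O(\sqrt{m/M})$ in $L_2(Q)$. Taking $M\sim m$ with a sufficiently large ratio $M/m$, the integral has modulus at least $|I_Q|/2$. For a small fixed $\epsilon$ we conclude that

$$\|\mathbf u\|\gtrsim h^{s+t}\sim m^{-(s+t)/n}. \tag{5.3}$$

Estimates (5.2) and (5.3) prove the third main result.

**Theorem 5.2** *In the configuration above, assume (W1), (W2), $0<s<\sigma_0$ and $0\le t\le\frac12$. Every deterministic algorithm which uses at most $m\ge1$ adaptively chosen linear functionals of the data has on $\mathcal P_t$ a worst case error in the control of at least*

$$c_*\max\big\{m^{-s/(n-1)},\ m^{-(s+t)/n}\big\},$$

*with $c_*>0$ independent of $m$. The first bound holds even if $\eta$ and $f$ are known, and the second even if $y_\Box$ is known. Accuracy $O(2^{-sJ})$ therefore requires*

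$$m\gtrsim N_J^{\max\{1-1/n,\ s/(s+t)\}}.$$

On these classes, Theorem 3.4 is thus optimal up to a constant for $t>s/(n-1)$, and its exponent is sharp otherwise. Both bounds in Theorem 4.3 are optimal. No preprocessing of the operator and the source lowers the cost per target below the order $N_J^{1-1/n}$, and for $t=0$ the total cost is at least of order $N_J$.

Some questions remain open. For $t\le s/(n-1)$, the upper and lower bounds differ by a factor $N_J^\varepsilon$, and randomized algorithms are not covered by Theorem 5.2. As in [K1], the constants depend on $\omega$ and on the ellipticity of the operator. The parameters $L$ and $q$ furnished by the proofs may be large, and the algorithms have not been tested numerically.
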